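# Bounded Second Derivatives for Minimizers of Nondifferentiable Functionals in the Plane

Claude

*Autonomous unpublished manuscript*

We prove that, in two dimensions, local minimizers of $\int(\frac12|\nabla u|^2-G(x,u))\,dx$ have locally bounded second derivatives whenever $g=\partial G/\partial u$ is bounded, uniformly Lipschitzian in $x$, and merely measurable in $u$. This follows from an interior Hessian estimate for solutions of finite Morse index, which involves no modulus of continuity of $g$ in $u$ and has the optimal dependence on the index. For such $g$, applications are made to minimax solutions of the Dirichlet problem and, up to the boundary of a smooth domain, to minimizers for the Neumann problem.

## 1. INTRODUCTION

This paper is concerned with the optimal regularity of the solutions which variational methods produce for

$$-\Delta u=g(x,u)\quad\text{in }\Omega, \tag{$*$}$$

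when $g(x,z)$ is bounded and only measurable in $z$. The associated functional

$$\Phi(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2-G(x,u)\Big)dx,\qquad G(x,z)=\int_0^z g(x,t)\,dt,$$

is then locally Lipschitzian and in general nondifferentiable.

Existence is well understood. Chang [6] developed the minimax theory, and Costa and Gonçalves [8] obtained minimizers for Dirichlet and Neumann problems from Ekeland's Principle. Their Theorem 7 is stated with a solution in $W^{2,\infty}$. The argument given there, combined with linear theory, yields $W^{2,p}$ for every finite $p$. No more can be expected under their hypotheses, which allow an arbitrary bounded $g=g(x)$. There remains the question whether a minimizer has bounded second derivatives when $g$ is rough in $u$ alone.

For arbitrary solutions some condition on $g(x,\cdot)$ is needed (cf. the survey [16]). After the work of Uraltseva [18] on the two-phase obstacle problem, Shahgholian [15] proved $W^{2,\infty}_{\rm loc}$ regularity when $g$ is Lipschitzian in $x$ and $g_z\le C$. Indrei, Minne, and Nurbekyan [11] treated nonlinearities which are Dini continuous in $z$, and certain ones with a downward jump. On the other hand, there are solutions with unbounded Hessian when $g$ is the Heaviside function (Andersson and Weiss [3]), and even for some continuous $g(z)$ (Koch and Nadirashvili [12]).

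Minimality has been exploited for particular nonlinearities. Monneau and Weiss [14] proved that planar minimizers are in $W^{2,\infty}_{\rm loc}$ when $g$ is the Heaviside function; see [7] for the related composite membrane problem. For the same $g$, Andersson, Shahgholian, and Weiss [2] found stable singular solutions in dimension three. The estimates for stable solutions in [4, 9], which include a planar Hessian bound in [9], rest on sign or monotonicity conditions on $g$.

Our purpose is to show that in the plane *no condition on $g(x,\cdot)$ other than boundedness is needed*, provided $g$ is uniformly Lipschitzian in $x$. The underlying estimate appears to be new even for smooth $g$.

We follow [1, 2, 11] in tracking the harmonic quadratic part of $u$ from one scale to the next. For a single jump, the growth of this part is governed by a term of first order in $g$. For a general $g$, terms of second order accumulate over arbitrarily many scales, and their sign must be determined. We combine the stability inequality of Sternberg and Zumbrun [17] with a length–area inequality so that the first order terms cancel. The quadratic form which remains is indefinite. It is, however, nonpositive on the functions that actually occur, namely those built from a function constant along the hyperbolas $x_1^2-x_2^2=\text{const}$.

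Section 2 contains the statements of the main results. In Section 3 we apply them to the two boundary value problems of [8]. The proofs of the results of Section 2 are collected in Section 4.

## 2. FRAMEWORK: MAIN RESULTS

Except in Proposition 4, $\Omega\subset\mathbb R^2$ is a bounded smooth domain and $B_r$ is the disc of radius $r$ about the origin. Matrices carry the operator norm. We consider measurable functions $g:\overline\Omega\times\mathbb R\to\mathbb R$ such that

$$|g(x,z)|\le\Lambda,\qquad |g(x,z)-g(y,z)|\le\Lambda|x-y|\qquad\text{for all }x,y,z. \tag{$g_1$}$$

We call $g$ *regular* if it satisfies $(g_1)$ and $g_z$ exists and is continuous on $\overline\Omega\times\mathbb R$. In that case a weak solution of $(*)$ lies in $W^{3,p}_{\rm loc}$ for all finite $p$, hence in $C^2$, and

$$\Delta(\nabla u)=-g_z(x,u)\nabla u+\gamma,\qquad|\gamma|\le\Lambda\ \text{ a.e.} \tag{1}$$

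The *index* of $u$ in an open set $U$ is the supremum of the dimensions of the subspaces of $C_c^\infty(U)$ on which

$$Q(v)=\int\big(|\nabla v|^2-g_z(x,u)v^2\big)dx$$

is negative definite. If the index is zero, $u$ is *stable* in $U$.

**Theorem 1.** *Let $g$ be regular and let $u$ be a bounded solution of $(*)$ in $B_1\subset\mathbb R^2$ of index at most $k$. Then*

$$\sup_{B_{1/2}}|D^2u|\le C(1+k)^2\Big(\Lambda+\sup_{B_1}|u|\Big), \tag{2}$$

*where $C$ is an absolute constant.*

Since $g_z$ does not enter (2), the estimate survives passage to the limit.

**Corollary.** *Let $g_n$ be regular, with the same $\Lambda$. Let $u_n\in H^1(\Omega)$ solve $-\Delta u_n=g_n(x,u_n)$ with index at most $k$, and let $u_n\to u$ in $L^2(\Omega)$. Then $u\in W^{2,\infty}_{\rm loc}(\Omega)$. If the $u_n$ satisfy the homogeneous Neumann condition and the index bound holds for test functions in $H^1(\Omega)$, then $u\in W^{2,\infty}(\Omega)$.*

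**Theorem 2.** *Assume only $(g_1)$, and let $u\in H^1(\Omega)$, $\Omega\subset\mathbb R^2$.*

(i) *If $\Phi(u)\le\Phi(u+v)$ for all $v\in H_0^1(\Omega)$ of small norm, then $u\in W^{2,\infty}_{\rm loc}(\Omega)$.*

(ii) *If $\Phi(u)\le\Phi(u+v)$ for all $v\in H^1(\Omega)$ of small norm, then $u\in W^{2,\infty}(\Omega)$.*

The heart of Theorem 1 is the next result. Write $x=e^\sigma(\cos\vartheta,\sin\vartheta)$. Let $A(\sigma)$ be the trace-free symmetric matrix for which $\frac12x\cdot A(\sigma)x$ is the component of $u$ along $\cos2\vartheta$, $\sin 2\vartheta$ on the circle $|x|=e^\sigma$. Put $m(\sigma)=|A(\sigma)|$.

**Proposition 3.** *There are absolute constants $\delta,M_*,C_*>0$ with the following property. Let $g$ be regular and let $u$ solve $(*)$ in $B_1\subset\mathbb R^2$, with $\Lambda+\sup|u|\le1$ and $\nabla u(0)=0$. Suppose that $\sigma_1<\sigma_2\le-2$, that $M\ge M_*$, and that*

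$$M\le m(\sigma)\le(1+\delta)M\quad\text{on }[\sigma_1,\sigma_2].$$

*If $u$ is stable in $\{e^{\sigma_1}<|x|<e^{\sigma_2}\}$, then $m(\sigma_1)\le m(\sigma_2)+C_*\sqrt M$.*

Last, neither the power of $k$ nor the dimension in Theorem 1 can be improved.

**Proposition 4.** *For each $N\ge2$ there is $C_N$ such that, for every $T\ge1$, the equation $-\Delta u=\tanh(e^{2T}u)$ has a solution in the unit ball of $\mathbb R^N$ with*

$$\sup_{B_1}|u|\le C_N,\qquad\sup_{B_{1/2}}|D^2u|\ge T/C_N,$$

*whose index is at most $C_2\sqrt T$ if $N=2$ and is zero if $N\ge3$.*

**Remarks.** (1) The solutions in Proposition 4 are the approximate solutions of [2, 3], and the case $N\ge3$ is in substance due to [2]. What we add is the count of the index for $N=2$.

(2) Theorem 2 cannot be improved to $C^2$. The function $\frac12(x_1^+)^2$ minimizes, for its own boundary values, the convex functional with $G(z)=-z^+$.

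(3) We make no assertion about regularity up to the boundary under the Dirichlet condition.

## 3. APPLICATIONS

Let $g$ satisfy $(g_1)$. As in [6, 8], a *solution* of a boundary value problem for $(*)$ is a function $u\in W^{2,p}(\Omega)$, $p>1$, which satisfies the boundary condition and

$$\liminf_{z\to u(x)}g(x,z)\le-\Delta u(x)\le\limsup_{z\to u(x)}g(x,z)\quad\text{a.e. in }\Omega. \tag{3}$$

The two envelopes of $g$ in (3) are Lipschitzian in $x$ and semicontinuous in the second variable. They are therefore Borel functions, and the measurability hypothesis of [8] holds.

Let $G_n$ be the mollification of $G$ in $z$ at scale $1/n$, let $g_n=\partial_zG_n$, and let $\Phi_n$ be the corresponding functional. Then $g_n$ is regular with the same $\Lambda$, each of its $z$-derivatives is bounded, and

$$|\Phi_n-\Phi|\le\Lambda|\Omega|/n. \tag{4}$$

**Application 1.** Our first example is the Dirichlet problem

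$$-\Delta u=g(x,u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{D}$$

Fix a continuous map $p_0:S^{k-1}\to H_0^1(\Omega)$, let $\mathcal P$ be the set of its continuous extensions to the closed unit ball of $\mathbb R^k$, and put

$$c(\Phi)=\inf_{p\in\mathcal P}\max\Phi\circ p.$$

The case $k=1$ is that of the mountain pass.

**Theorem 5.** *Assume $(g_1)$, with $\Omega\subset\mathbb R^2$. Then $\Phi$ attains its minimum on $H_0^1(\Omega)$, and every minimizer is a solution of* (D) *in $W^{2,\infty}_{\rm loc}(\Omega)$. If $c(\Phi)>\max\Phi\circ p_0$, then* (D) *also has a solution $u\in W^{2,\infty}_{\rm loc}(\Omega)$ with $\Phi(u)=c(\Phi)$.*

*Proof.* Minimizers exist and are solutions by [8, Section 3], and Theorem 2(i) applies to them.

For the second assertion we use the following theorem ([13]; [10, Chap. 10]). Let $\Psi$ be a $C^2$ functional on a Hilbert space which satisfies the Palais–Smale condition and has a Fredholm Hessian at its critical points. If $c(\Psi)>\max\Psi\circ p_0$, then $\Psi$ has a critical point at the level $c(\Psi)$ of Morse index at most $k$.

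Each $\Phi_n$ is $C^2$ and coercive on $H^1_0(\Omega)$, and its gradient and Hessian are compact perturbations of the identity. By (4), the theorem applies to $\Phi_n$ for large $n$. It gives critical points $u_n$ of index at most $k$ with $\Phi_n(u_n)\to c(\Phi)$.

Since $|\Delta u_n|\le\Lambda$, a subsequence converges in $C^1(\overline\Omega)$ to some $u$, and $g_n(x,u_n)\to-\Delta u$ weakly* in $L^\infty$. A weak* limit lies a.e. between the pointwise lower and upper limits, so (3) holds. Moreover $\Phi(u)=c(\Phi)$, and $u\in W^{2,\infty}_{\rm loc}(\Omega)$ by the Corollary. ∎

**Application 2.** Our second example is the Neumann problem

$$-\Delta u=g(u)+h(x)\ \text{ in }\Omega,\qquad\partial u/\partial n=0\ \text{ on }\partial\Omega. \tag{N}$$

**Theorem 6.** *Let $\Omega\subset\mathbb R^2$. Let $g$ be bounded, measurable, and periodic with mean zero, and let $h$ be Lipschitzian with $\int_\Omega h=0$. Then* (N) *has a solution in $W^{2,\infty}(\Omega)$. In fact, every minimizer of its functional on $H^1(\Omega)$ is such a solution.*

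*Proof.* Minimizers exist and solve (N) by [8, Theorem 8] and its proof. Since $g(z)+h(x)$ satisfies $(g_1)$, Theorem 2(ii) applies. ∎

## 4. PROOFS OF THE MAIN RESULTS

Up to the end of the proof of Theorem 1, $C$ and the constants in $O(\cdot)$ are absolute, and $\|\cdot\|$ denotes an $L^2$ norm.

We begin with a linear inequality on the cylinder $\mathcal C=\mathbb R\times\mathbb T$, $\mathbb T=\mathbb R/2\pi\mathbb Z$. For functions of $(s,t)\in\mathcal C$ put

$$q_1(j,c,\beta)=(\beta_t-j)^2+(\beta_s+\tfrac12c_t)^2,$$

$$q_2(j,c,\xi)=(\xi_s+c)^2+\xi_t^2+j^2+4j(\xi-\xi_s-c)-8c\xi .$$

Fix an even kernel $K\in C_c^\infty(-1,1)$ with $\int K=\hat K(0)=1$.

**Lemma 7.** *Let $a_+,a_-:\mathbb R\to\mathbb R$ be bounded and measurable, with compact support. Put*

$$Z(s,t)=a_\pm\big(s+\tfrac12\log|\cos2t|\big)\cos2t,$$

*where $\pm$ is the sign of $\cos 2t$, and*

$$\lambda=K*\frac1\pi\int_{\mathbb T}Z(\cdot,t)\cos2t\,dt,\qquad j_0=Z-\lambda\cos2t,\qquad c_0=-\tfrac12\lambda'\cos2t,$$

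$$E^2=\|j_0\|^2+\|\lambda'\|^2+\|\lambda''\|^2 .$$

*Then there are real $\beta_0,\xi_0\in H^1(\mathcal C)$ such that $\|\nabla\beta_0\|+\|\xi_0\|_{H^1}\le CE$ and*

$$\int_{\mathcal C}\big[2q_1(j_0,c_0,\beta_0)+q_2(j_0,c_0,\xi_0)\big]\le-E^2/C .$$

*Proof.* Let $Z_l(\kappa)$ be the Fourier coefficient of $Z$ at $e^{i(\kappa s+lt)}$, normalized so that Plancherel's identity has constant one. Put $P_l=l^2+\kappa^2$. Since $Z$ is even and $\pi$-periodic in $t$, only even $l$ occur. The function $n=\lambda\cos2t$ has coefficients $\hat KZ_l$ for $l=\pm2$ and no others. It follows that $E^2$ is comparable to

$$\sum_l\int\mu_l|Z_l|^2d\kappa,\qquad\text{where }\mu_{\pm2}=\min(1,\kappa^2)\text{ and }\mu_l=1\text{ otherwise}.$$

We take $\beta_0=\beta^*+n_t/4$ and $\xi_0=\xi^*+n/2$. Since $n_{tt}=-4n$ and $c_0=-n_s/2$, all terms containing $n$ cancel after integration by parts:

$$\int(2q_1+q_2)=\int\Big[2(\beta^*_t-Z)^2+2(\beta^*_s)^2+|\nabla\xi^*|^2+Z^2+4Z(\xi^*-\xi^*_s)\Big].$$

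Define $\beta^*,\xi^*$ by their coefficients

$$\beta_l^*=-\frac{il}{P_l}Z_l,\qquad\xi_l^*=-\frac{2(1+i\kappa)}{P_l}Z_l,$$

except that $\xi^*_l=-2Z_l$ when $l=0$ and $|\kappa|\le1$.

For $l\ne\pm2$ these multipliers are $O((1+P_l)^{-1/2})$. For $l=\pm2$ the multipliers of $\beta_0$ and $\xi_0$ are

$$il\Big(\frac{\hat K}4-\frac1{4+\kappa^2}\Big)\qquad\text{and}\qquad\frac{\hat K}2-\frac{2(1+i\kappa)}{4+\kappa^2}.$$

Both vanish at $\kappa=0$ and are $O(1/|\kappa|)$ at infinity. This proves the norm bounds. Substitution gives

$$\int(2q_1+q_2)=\sum_l\int w_l|Z_l|^2d\kappa,\qquad w_l=\frac{l^2-\kappa^2-4}{P_l},$$

except that $w_0=4\kappa^2-5\le-1$ for $|\kappa|\le1$.

Now we use the special form of $Z$. Since $e^{2s}Z$ is a function of $e^{2s}\cos2t$, we have $(Z_s+2Z)\sin2t+Z_t\cos2t=0$ in distributions. In terms of coefficients,

$$(l+4+i\kappa)Z_{l+2}+(l-4-i\kappa)Z_{l-2}=0 .$$

Fix $\kappa\neq0$ outside a null set, and fix a class $l\equiv\iota\pmod4$ with $\iota\in\{0,2\}$. By the recurrence there is $\alpha\ge0$ such that, throughout the class,

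$$|Z_l|^2=\frac{\alpha}{P_{l-2}P_{l+2}}.$$

Summing over the class, we get $\sum\mu_l|Z_l|^2\le C\alpha(1+|\kappa|)^{-3}$. It therefore suffices to show that

$$\sum_{l\equiv\iota}\frac{w_l}{P_{l-2}P_{l+2}}\le-\frac1{C(1+|\kappa|)^3}. \tag{5}$$

If $\iota=0$ and $|\kappa|\le1$, the term $l=0$ is at most $-1/25$. The others add up to at most $2\sum_{i\ge1}(16i^2-4)^{-2}\le1/48$, so (5) holds.

In the remaining cases we use the identity

$$\frac{4(l^2-\kappa^2-4)}{P_{l-2}P_lP_{l+2}}=\frac{X_l+X_{-l}}2-\frac1{P_l},$$

where

$$X_l=\frac{l(l+2)+\kappa^2}{P_lP_{l+2}}=\operatorname{Re}\frac1{2+2i\kappa}\Big(\frac1{l-i\kappa}-\frac1{l+2+i\kappa}\Big).$$

The sums $S_\iota=\sum_{l\equiv\iota}P_l^{-1}$ are

$$S_0=\frac\pi{4\kappa}\coth\frac{\pi\kappa}4,\qquad S_2=\frac\pi{4\kappa}\tanh\frac{\pi\kappa}4 .$$

Symmetric summation gives $\sum_{l\equiv\iota}X_l=\kappa^2(S_0+S_2)/(2+2\kappa^2)$. Hence the left side of (5) equals

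$$-\frac{2S_\iota-\kappa^2(S_{2-\iota}-S_\iota)}{8(1+\kappa^2)} .$$

Finally,

$$0\le\kappa^2(S_0-S_2)=\frac{\kappa^2S_2}{\sinh^2(\pi\kappa/4)}\le\frac{16}{\pi^2}S_2 .$$

So for both classes the numerator is at least $(2-16/\pi^2)S_2$. Since $\pi^2>8$ and $S_2\ge1/(C(1+|\kappa|))$, (5) follows. ∎

Next we record some standard estimates. Let $u$ solve $(*)$ in $B_1$, with $g$ regular and $\Lambda+\sup|u|\le1$. Write $[w]_{p,B}=(|B|^{-1}\int_B|w|^p)^{1/p}$. For a disc $B\subset B_{3/4}$ of radius $r$, let $A_B$ be the trace-free part of the mean of $D^2u$ over $B$. The Calderón–Zygmund estimates in $L^8$ and BMO, with the inequalities of John–Nirenberg and Morrey, give

$$[D^2u]_{8,B_{3/4}}\le C,\qquad[D^2u-A_B]_{8,B}\le C,\qquad\operatorname*{osc}_B(\nabla u-A_Bx)\le Cr \tag{6}$$

(cf. [11, Lemma 2.2]).

Suppose that $u(0)=0$, $\nabla u(0)=0$, and $r=e^\sigma\le1/4$. On $B=B_{2r}$, (6) shows that $u-\frac12x\cdot A_Bx$ and $x\cdot\nabla u-2u$ are $O(r^2)$. Hence $A(\sigma)-A_B=O(1)$ and

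$$[D^2u-A(\sigma)]_{8,B_{2r}}\le C,\qquad\sup_{B_{2r}}|\nabla u-A(\sigma)x|\le Cr,\qquad|A'(\sigma)|\le C. \tag{7}$$

We shall also use the vector field $J=(\Delta u)\nabla u-D^2u\,\nabla u$. Its curl is $\nabla\Delta u\wedge\nabla u$, so (1) gives

$$\operatorname{div}J=2\det D^2u,\qquad|\operatorname{curl}J|\le\Lambda|\nabla u|. \tag{8}$$

Every vector field $V\in W^{1,4}(B_{2r})$ satisfies the interior estimate

$$\sup_{B_r}|V|\le C\big([V]_{4,B_{2r}}+r[\operatorname{div}V]_{4,B_{2r}}+r[\operatorname{curl}V]_{4,B_{2r}}\big). \tag{9}$$

A symmetric $2\times2$ matrix is controlled by its trace and its value on one unit vector. Thus (8) and (9) control $D^2u$ wherever $\nabla u$ is not small. (For much finer regularity at such points, see [12].)

*Proof of Proposition 3.* We may assume $u(0)=0$. Put $\varepsilon=1/M$ and replace $u$ by $\varepsilon u$. Then $\Delta u=f(x,u)$, where $f$ is regular with $\varepsilon$ in place of $\Lambda$. The bounds (7) gain a factor $\varepsilon$, and $1\le m\le1+\delta$ on $[\sigma_1,\sigma_2]$. We must show that

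$$\log\frac{m(\sigma_1)}{m(\sigma_2)}\le C\varepsilon^{1/2}. \tag{10}$$

The small number $\delta$ will be fixed at the end, and no constant depends on it. We take $M_*=\delta^{-2}$ and put $L=\varepsilon^{-1/2}\ge1/\delta$. Since $|A'|\le C\varepsilon$, we may assume $\sigma_2-\sigma_1>10L$.

*Step 1: Coordinates adapted to $u$.* Let $r=|x|=e^\sigma$ with $\sigma\in[\sigma_1,\sigma_2]$. Apply (9) to $J+m^2x$, with $m=m(\sigma)$ frozen. Since $A^2=m^2\,\mathrm{Id}$ and $\det A=-m^2$, (7) and (8) give $J=-m^2x+O(\varepsilon r)$. Hence $(D^2u-A)\nabla u=O(\varepsilon r)$, and we have

$$u=\tfrac12x\cdot Ax+O(\varepsilon r^2),\qquad\nabla u=Ax+O(\varepsilon r),\qquad D^2u=A+O(\varepsilon). \tag{11}$$

Put $F(z)=\int_0^zf(0,t)\,dt$ and $\mathbf e(\theta)=(\cos\theta,\sin\theta)$. Define $\tau,\theta,\omega$ by

$$e^{2\tau}=|\nabla u|^2-2F(u),\qquad(u_{x_1},-u_{x_2})=|\nabla u|\,\mathbf e(\theta),\qquad\omega=e^{-2\tau}|\nabla u|^2 .$$

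(When $f$ is independent of $x$, $-\frac12e^{2\tau}$ is the pressure of the steady Euler flow with stream function $u$.) With $\perp$ denoting rotation by $\pi/2$, differentiation gives

$$e^{2\tau}\nabla\tau=-J+O(\varepsilon r^2),\qquad|\nabla u|^2\nabla\theta=-J^\perp . \tag{12}$$

Thus $\tau=\sigma+\log m(\sigma)+O(\varepsilon)$, and the $C^1$ map $(\sigma,\vartheta)\mapsto(\tau,\theta)$ has differential $\mathrm{Id}+O(\varepsilon)$. Lifting it to a strip, we see that it is a diffeomorphism onto a set containing $[\sigma_1+1,\sigma_2-1]\times\mathbb T$. We work in this last set.

By (12), $(\nabla\tau)^\perp=\omega\nabla\theta+O(\varepsilon)$, while $|\nabla\theta|$ is comparable to $1/r$. Therefore, for every real or circle-valued $\psi$,

$$|\nabla\psi|^2dx=(1+O(\varepsilon r))\big(\omega\psi_\tau^2+\omega^{-1}\psi_\theta^2\big)\,d\tau\,d\theta. \tag{13}$$

*Step 2: A moving frame.* If $f$ is constant, there are quadratic solutions, and for these $m$ is constant. Our errors must therefore be measured by the distance of $F$ from a linear function at each scale. To achieve this we change the angular variable.

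Apply Lemma 7 to

$$a_\pm(s)=\frac{F(\pm e^{2s}/2)}{\pm e^{2s}/2}\ \text{ for }s\in[\sigma_1,\sigma_2],\qquad a_\pm(s)=0\ \text{ otherwise}.$$

We obtain $\lambda,j_0,c_0,\beta_0,\xi_0$ and $E$. Since $|a_\pm|\le\varepsilon$,

$$|j_0|+|c_0|+|\lambda|+|\lambda'|\le C\varepsilon\exp\big(-2\operatorname{dist}(s,[\sigma_1,\sigma_2])\big). \tag{14}$$

Write $A=mR^{T}\operatorname{diag}(1,-1)R$ with a $C^1$ family of rotations $R$. Put

$$H=A+\tfrac\lambda2\mathrm{Id},\qquad\nu=\Big(\frac{2m-\lambda}{2m+\lambda}\Big)^{1/2},\qquad\Gamma=\operatorname{diag}(\nu,\nu^{-1})R^T .$$

Define functions $\rho>0$, $\varphi$, $j$, $b$, $c$ of $(\tau,\theta)$ by

$$\Gamma(\tau)\mathbf e(\theta)=\rho\,\mathbf e(\varphi),\qquad1+j=\omega\rho^2,\qquad b=\varphi_\tau,\qquad c=\rho_\tau/\rho .$$

Since $\det\Gamma=1$,

$$\varphi_\theta=\rho^{-2},\qquad\rho_{\theta\theta}+\rho=\rho^{-3}. \tag{15}$$

From now on we regard $j,b,c$ as functions of $(\tau,\varphi)$. We have

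$$c=\mathbf e(\varphi)\cdot\Gamma'\Gamma^{-1}\mathbf e(\varphi),\qquad b=\mathbf e(\varphi)^\perp\cdot\Gamma'\Gamma^{-1}\mathbf e(\varphi),$$

and $\Gamma'\Gamma^{-1}$ is trace-free. Hence, for some function $\bar b(\tau)$,

$$\int_{\mathbb T}c\,d\varphi=0,\qquad b=\bar b+\tfrac12c_\varphi,\qquad b_\varphi=-2c. \tag{16}$$

Moreover $\rho-1$, $j$, $b$, $c$, $c_\varphi$ are all $O(\varepsilon)$.

The symmetric part of $\Gamma'\Gamma^{-1}$ is $(\nu'/\nu)\operatorname{diag}(1,-1)+O(\varepsilon|A'|)$, and $\nu'/\nu=2(m'\lambda-m\lambda')/(4m^2-\lambda^2)$. Consequently, at each point $(\tau,\varphi)$,

$$|c-c_0|+|c_\varphi-\partial_tc_0|\le C\delta\big(|\lambda'(\tau)|+|A'(\tau)|\big). \tag{17}$$

Next, $\Gamma\operatorname{diag}(1,-1)=|\det H|^{1/2}RH^{-1}$. The Cayley–Hamilton theorem gives $|\det H|H^{-2}=\mathrm{Id}-\lambda H^{-1}$. Thus $\rho^2|\nabla u|^2=|\nabla u|^2-\lambda\nabla u\cdot H^{-1}\nabla u$, that is,

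$$e^{2\tau}j=2\big(F(u)-\lambda u\big)+\lambda\big(2u-\nabla u\cdot H^{-1}\nabla u\big), \tag{18}$$

where $\lambda$ and $H$ are evaluated at $\tau$.

*Step 3: Comparison with Lemma 7.* The map $(\sigma,\vartheta)\mapsto(\tau,\varphi)$ has differential $\mathrm{Id}+O(\varepsilon)$, and $\mathbf e(\varphi)=Rx/r+O(\varepsilon)$. By (11), the function $U=2e^{-2\tau}u$ of $(\tau,\varphi)$ equals $\cos2\varphi+O(\delta)$ in $C^1$. The equation

$$e^{2(s+it)}=e^{2\tau}(U+i\sin2\varphi)$$

therefore defines an injective map $(s,t)=\Xi(\tau,\varphi)$ which is $O(\delta)$-close to the identity in $C^1$. In these variables $2u=e^{2s}\cos2t$ exactly. Hence

$$2\big(F(u)-\lambda(s)u\big)=e^{2s}j_0(s,t)+O(\varepsilon e^{2\sigma_1}), \tag{19}$$

the error being due to the truncation of $a_\pm$. Since $s,\tau,\sigma$ differ by $O(\delta)$, the values of $\lambda$ at any two of them differ by a function of $L^2$ norm at most $C\delta E$. The same is true of $\lambda'$.

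Put

$$\Sigma=[\sigma_1+2L,\sigma_2-2L]\times\mathbb T,\qquad\Sigma^*=[\sigma_1+L,\sigma_2-L]\times\mathbb T,$$

both in the variables $(\tau,\varphi)$. We claim that, in $L^2(\Sigma^*)$,

$$\|j-j_0\circ\Xi\|+\|c-c_0\circ\Xi\|+\|c_\varphi-(\partial_tc_0)\circ\Xi\|\le C(\delta E+\varepsilon). \tag{20}$$

To prove this we work in the variables $(\sigma,\vartheta)$, with $\sigma_1+2\le\sigma\le\sigma_2-2$. By (19), the function $w=r^{-2}(F(u)-\lambda(\sigma)u)$ has norm at most $C(E+\varepsilon)$. With $Y=\nabla u/|\nabla u|^2$ we have

$$\Delta u-\lambda(\sigma)=Y\cdot\nabla(r^2w)+O(|\lambda'|+\varepsilon r).$$

The components of the vector field $r^2Y$ in the variables $(\sigma,\vartheta)$ are $Y\cdot x$ and $Y\cdot x^\perp$. They are bounded in $C^1$ by (11). So $\Delta u-\lambda(\sigma)$ has $H^{-1}$ norm at most $C(E+\varepsilon)$ on this cylinder.

Put $v=r^{-2}u-\lambda(\sigma)/4$ and $\mathcal L=(\partial_\sigma+2)^2+\partial_\vartheta^2$. The same $H^{-1}$ bound then holds for

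$$\mathcal Lv=\Delta u-\lambda-\lambda'-\lambda''/4 .$$

Split $v=v_2+v_\perp$, where

$$v_2=\tfrac12r^{-2}x\cdot A(\sigma)x,\qquad v_\perp=r^{-2}\big(u-\tfrac12x\cdot H(\sigma)x\big).$$

The function $v_2$ consists of the modes $l=\pm2$, on which $\mathcal L=(\partial_\sigma+4)\partial_\sigma$. On all other modes the symbol $(2+i\kappa)^2-l^2$ has modulus at least $(1+l^2+\kappa^2)/C$.

Multiply $v_\perp$ and $\partial_\sigma v_2$ by a cutoff function of $\sigma$ with bounded derivatives, supported in $[\sigma_1+3,\sigma_2-3]$ and equal to one on $[\sigma_1+4,\sigma_2-4]$. The commutator terms have norm $O(\varepsilon)$, since $v_\perp$, its first derivatives, and $\partial_\sigma v_2$ are $O(\varepsilon)$. Plancherel's theorem gives, on $[\sigma_1+4,\sigma_2-4]$,

$$\|A'\|+\|v_\perp\|_{H^1}\le C(E+\varepsilon).$$

In particular $\|H'\|\le C(E+\varepsilon)$ there. It follows that $r^{-2}(u-\frac12x\cdot H(\tau)x)$ and $r^{-1}(\nabla u-H(\tau)x)$ have norm at most $C(E+\varepsilon)$ on $\Sigma^*$. Hence so does $r^{-2}(2u-\nabla u\cdot H(\tau)^{-1}\nabla u)$. Since $\lambda=O(\varepsilon)$, the claim (20) now follows from (17), (18), and (19).

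Set $\beta=\beta_0\circ\Xi$ and $\xi=\xi_0\circ\Xi$. Below, $q_1(j,c,\beta)$ and $q_2(j,c,\xi)$ are formed with $(\tau,\varphi)$ in place of $(s,t)$. We write $\mathcal R$ for any quantity bounded in absolute value by

$$C\big(\delta E^2+\varepsilon^{1/4}E+\varepsilon^{1/2}\big).$$

On $\Sigma^*$ the functions $j,c,c_\varphi,\nabla\beta,\xi,\nabla\xi$ have norm at most $C(E+\varepsilon)$. So the product of two of them with a factor $O(\varepsilon)$ has integral $\mathcal R$. Also $\int\varepsilon r\,d\tau\,d\varphi=\mathcal R$.

*Step 4: The length–area inequality.* The part of the plane corresponding to $\Sigma$ contains a round annulus whose width in $\sigma$ is at least

$$\frac{|\Sigma|}{2\pi}+\log\frac{m(\sigma_1)}{m(\sigma_2)}-C\varepsilon L .$$

The circle-valued function $\Theta=\varphi+\beta-\int^\tau\bar b$ has degree one on almost every circle of this annulus. Its Dirichlet integral is therefore at least $2\pi$ times the width. By (13), (15), and (16), that integral is at most

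$$\int_\Sigma\Big[\frac{(1+\beta_\varphi)^2}{1+j}+(1+j)\big(\beta_\tau+\tfrac12c_\varphi+b\beta_\varphi\big)^2\Big]d\tau\,d\varphi+\mathcal R .$$

The first term in the bracket equals $1-j+2\beta_\varphi+(\beta_\varphi-j)^2/(1+j)$, and $\beta_\varphi$ has integral zero. We conclude that

$$2\pi\log\frac{m(\sigma_1)}{m(\sigma_2)}\le\int_\Sigma\big[-j+q_1(j,c,\beta)\big]+\mathcal R. \tag{21}$$

*Step 5: The stability inequality.* Let $\eta\in H^1$ have compact support in the annulus where $u$ is stable. From (1) we obtain, as in [17],

$$0\le Q(|\nabla u|\eta)=\int\Big[|\nabla u|^2\big(|\nabla\eta|^2-|\nabla\theta|^2\eta^2\big)-(\gamma\cdot\nabla u)\eta^2\Big]dx,$$

where now $|\gamma|\le\varepsilon$. Choose $\zeta(\tau)$ with values in $[0,1]$, equal to one on $\Sigma$, vanishing outside $\Sigma^*$, and with $|\zeta'|\le1/L$. Take

$$\eta=e^{-\tau}\psi,\qquad\psi=\rho\chi,\qquad\chi=\zeta(1+\xi).$$

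By (13),

$$0\le\int\big[\omega^2(\psi_\tau-\psi)^2+\psi_\theta^2-\psi^2\big]d\tau\,d\theta+\mathcal R .$$

We pass to the variables $(\tau,\varphi)$. By (15),

$$\int_{\mathbb T}(\psi_\theta^2-\psi^2)\,d\theta=\int_{\mathbb T}(\chi_\varphi^2-\chi^2)\,d\varphi .$$

Also $\psi_\tau=\rho W$, where $W=\chi_\tau+b\chi_\varphi+c\chi$. By (16), $\int W\chi\,d\tau\,d\varphi=2\int c\chi^2d\tau\,d\varphi$. Hence

$$0\le\int\Big[(1+j)^2W^2+\chi_\varphi^2+(2j+j^2)(\chi^2-2W\chi)-4c\chi^2\Big]d\tau\,d\varphi+\mathcal R .$$

The difference

$$W-\zeta(\xi_\tau+c)=\zeta'(1+\xi)+\zeta(b\xi_\varphi+c\xi)$$

has norm at most $C(\varepsilon^{1/4}+\delta E)$, and $\int c\zeta^2=0$ by (16). Expanding the bracket, we find

$$0\le\int_{\Sigma^*}\zeta^2\big[2j+q_2(j,c,\xi)\big]+\mathcal R. \tag{22}$$

*Step 6: Conclusion.* Add twice (21) to (22). The terms linear in $j$ cancel on $\Sigma$ and contribute $O(\varepsilon L)=\mathcal R$ on $\Sigma^*\setminus\Sigma$. Thus

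$$4\pi\log\frac{m(\sigma_1)}{m(\sigma_2)}\le\int_\Sigma2q_1(j,c,\beta)+\int_{\Sigma^*}\zeta^2q_2(j,c,\xi)+\mathcal R .$$

Change variables by $\Xi$ and use (20). Up to $\mathcal R$, the two integrals become integrals over $\mathcal C$ of $2q_1(j_0,c_0,\beta_0)$ and $q_2(j_0,c_0,\xi_0)$ against weights with values in $[0,1]$. The weights equal one for $\sigma_1+3L\le s\le\sigma_2-3L$.

Outside that range, $j_0$ and $c_0$ have norm at most $C\varepsilon L^{1/2}$ by (14). Furthermore,

$$q_1\ge0,\qquad q_2(j_0,c_0,\xi_0)\ge-C(|j_0|+|c_0|)(|\xi_0|+|\nabla\xi_0|+|c_0|).$$

We may therefore replace the weights by one in the upper bound, at the cost of another $\mathcal R$. Lemma 7 now gives

$$4\pi\log\frac{m(\sigma_1)}{m(\sigma_2)}\le-E^2/C+C\big(\delta E^2+\varepsilon^{1/4}E+\varepsilon^{1/2}\big).$$

For a sufficiently small absolute $\delta$, the right side is at most $C\varepsilon^{1/2}$, whatever the value of $E$. This is (10). ∎

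*Proof of Theorem 1.* After dividing $u$ by a constant, we may assume $\Lambda+\sup|u|\le1$.

Suppose first that $\nabla u(0)=0$. Fix $i_0$ with $(1+1/i_0)^2\le1+\delta$, and put $M_i=K_1^2(i+i_0)^2$. We choose the absolute constant $K_1$ so large that $2K_1>C_*$ and $M_0>\max(M_*,m(-2))$. Then

$$M_{i+1}\le(1+\delta)M_i,\qquad M_{i+1}-M_i>C_*\sqrt{M_i}.$$

Assume that $m$ takes the value $M_{k+1}$ on $(-\infty,-2]$. For $0\le i\le k$, let $\sigma_i^-$ be the largest $\sigma\le-2$ at which $m=M_{i+1}$, and let $\sigma_i^+$ be the smallest $\sigma>\sigma_i^-$ at which $m=M_i$. The intervals $(\sigma_i^-,\sigma_i^+)$ are disjoint, and $M_i\le m\le M_{i+1}$ on the $i$th one. By Proposition 3, $u$ is unstable in each of $k+1$ disjoint annuli. This contradicts the index bound.

Hence $m\le C(1+k)^2$ on $(-\infty,-2]$. Applying this and (7) to $u(y+x/4)$, we obtain

$$[D^2u]_{8,B_r(y)}\le C(1+k)^2\quad\text{if }y\in B_{3/4},\ \nabla u(y)=0,\ r\le\tfrac1{16}. \tag{23}$$

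Now let $x_0\in B_{1/2}$. In view of (23) we may assume $\nabla u(x_0)\ne0$. Put $n(r)=1+[D^2u]_{8,B_r(x_0)}$, and let $r$ be the largest number in $(0,\frac1{32}]$ such that

$$|\nabla u(x_0)|\ge\tfrac12r\,n(r). \tag{24}$$

By (6) and (24), $n(2r)\le Cn(r)$ and $|\nabla u|\le C|\nabla u(x_0)|$ on $B_{2r}(x_0)$. Then (8), (9), and (24) give $|J(x_0)|\le Cn(r)|\nabla u(x_0)|$. Consequently

$$|D^2u(x_0)|\le Cn(r).$$

It remains to bound $n(r)$. If $r=\frac1{32}$, then $n(r)\le C$ by (6). Otherwise equality holds in (24). With $B=B_r(x_0)$, (6) gives $|A_B|\ge n(r)-C$ and

$$|\nabla u(x)-A_B(x-x_0)|\le\tfrac12r\,n(r)+Cr\quad\text{on }\partial B .$$

If $n(r)$ exceeds an absolute constant, the right side is less than $|A_B(x-x_0)|=r|A_B|$. In that case $\nabla u$ has degree $-1$ on $\partial B$ and vanishes at some $y\in B$. Since $B\subset B_{2r}(y)$, (23) yields $n(r)\le C(1+k)^2$. ∎

*Proof of the Corollary.* The $u_n$ are bounded in $L^2$ and $|\Delta u_n|\le\Lambda$. So they are locally uniformly bounded, and uniformly bounded in the Neumann case. The first assertion follows from Theorem 1, applied on small discs.

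Near a boundary point, choose a conformal map $\phi$ of the upper half-disc into $\Omega$ which is a smooth diffeomorphism up to the boundary, takes the diameter into $\partial\Omega$, and takes the origin to the given point. Then $u_n\circ\phi$ solves $(*)$ with nonlinearity $|\phi'(x)|^2g_n(\phi(x),z)$, and satisfies the Neumann condition on the diameter.

Reflect the solution and the nonlinearity evenly. We obtain a solution in $B_1$ for a regular nonlinearity whose constant in $(g_1)$ is independent of $n$. Even and odd test functions are orthogonal for its form $Q$. By conformal invariance, the index on each of these two subspaces is at most $k$. Theorem 1 applies with $2k$ in place of $k$ and bounds $D^2u_n$ uniformly near the boundary point. ∎

*Proof of Theorem 2.* Minimality gives $|\int\nabla u\cdot\nabla v|\le\Lambda\int|v|$ for all admissible $v$. Thus $\Delta u$ is bounded, and in case (ii) $u$ satisfies the Neumann condition. In case (i) we replace $\Omega$ by an arbitrary disc compactly contained in it. In both cases $u$ is then Lipschitzian on $\overline\Omega$.

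Let $X=H_0^1(\Omega)$ in case (i) and $X=H^1(\Omega)$ in case (ii). Take a closed ball about $u$ in $u+X$ on which $\Phi\ge\Phi(u)$. With $\Phi_n$ as in (4), let $u_n$ minimize

$$\Phi_n(v)+n^{-1/2}\int_\Omega\log\cosh(v-u)\,dx$$

over this ball.

Comparison with $u$ gives $\Phi(u_n)\to\Phi(u)$ and $\int\log\cosh(u_n-u)\to0$. Hence $u_n\to u$ in $L^2$ and weakly in $H^1$. The Dirichlet integrals converge as well, so the convergence is strong in $H^1$. For large $n$, $u_n$ is therefore an interior point of the ball. It solves

$$-\Delta u_n=g_n(x,u_n)-n^{-1/2}\tanh\big(u_n-u(x)\big),$$

with the Neumann condition in case (ii), and its second variation is nonnegative on $X$. These nonlinearities are regular with a common constant in $(g_1)$. The Corollary, with $k=0$, completes the proof. ∎

*Proof of Proposition 4.* Here constants may depend on $N$, but not on $T$ or on the large number $K_0$, which is fixed at the end. Put

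$$g(z)=\tanh(e^{2T}z),\qquad p(x)=x_1^2+\dots+x_{N-1}^2-(N-1)x_N^2 .$$

As in [2, 3], Schauder's theorem gives an $O(N-1)\times O(1)$-invariant solution of

$$-\Delta w=g\big(w-w(0)\big)\ \text{ in }B_1,\qquad w=K_0p\ \text{ on }\partial B_1 .$$

Put $u=w-w(0)$, so that $u(0)=0$ and $\nabla u(0)=0$. Let $M(\sigma)$ be the coefficient of $p$ in the spherical harmonic expansion of $u$ on $|x|=r=e^\sigma$. Then $M(0)=K_0$.

Every invariant harmonic quadratic form is a multiple of $p$. The function $u-K_0p$ is bounded in $C^1(\overline{B_1})$ and its Laplacian is bounded by one. The argument for (7), with an exponent greater than $N$, gives

$$|u-M(\sigma)p|\le Cr^2,\qquad|\nabla u-M(\sigma)\nabla p|\le Cr\qquad\text{in }B_r,\ r\le1. \tag{25}$$

By Green's formula, $-M'(\sigma)$ is a fixed positive multiple of $\int_{B_1}p(x)g(u(rx))\,dx$. In particular $|M'|\le C$.

Put $a=e^{2(T+\sigma)}$ and take $C\ge1$ in (25). Where $M|p|\ge2C$, the integrand is at least $|p|\tanh a$. Elsewhere it is at least $-(6C^2/M)\tanh a$. So $-M'\ge c\tanh a$, with a constant $c>0$, as long as $M$ is large. For large $K_0$ we conclude, after decreasing $c$, that

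$$M(\sigma)\ge\mu(\sigma):=K_0+c\min(|\sigma|,T)\qquad(\sigma\le0).$$

Taking $\sigma=-T$ gives $\sup_{B_{1/2}}|D^2u|\ge T/C$.

To estimate the index, let $Y=\nabla p/|\nabla p|^2$. By (25), $Y\cdot\nabla u\ge\mu/2$. Hence

$$0\le g'(u)\le2\mu^{-1}\,Y\cdot\nabla[g(u)].$$

Integrating by parts, we get for $v\in C_c^\infty(B_1)$

$$\int g'(u)v^2\le C\int\frac{|g(u)|}{\mu}\Big(\frac{v^2}{r^2}+|\nabla v|^2\Big).$$

For large $K_0$ it follows that

$$2Q(v)\ge\int\Big(|\nabla v|^2-V\frac{v^2}{r^2}\Big),\qquad V(\sigma)=\frac{C\min\{1,(K_0+|\sigma|)e^{2(T+\sigma)}\}}{\mu(\sigma)}\le\frac C{K_0}.$$

If $N\ge3$, Hardy's inequality shows that $u$ is stable.

If $N=2$, the last form is nonnegative on the nonradial Fourier modes, because $V\le1$. On radial functions it is the form of $-d^2/d\sigma^2-V$ on the half-line $\sigma<0$, with a Dirichlet condition at $0$. Calogero's bound [5] states that, for $V\ge0$ nonincreasing in $|\sigma|$, this operator has at most $\frac2\pi\int\sqrt V\,d\sigma$ negative eigenvalues. Our $V$ is of this kind, and $\int\sqrt V\,d\sigma\le C\sqrt T$. ∎
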